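# A Maximal Argument-wise Convergence Criterion for the MLP-based Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the MLP-based semantics of a quantitative bipolar argumentation framework converges whenever every argument satisfies one explicit inequality between its base score, its total attack weight and its total support weight. The result holds on all finite graphs, for both the discrete and the continuous semantics, with an error bound that is independent of the framework. It contains the known condition $W\cdot P<4$ on edge weights and indegrees, and for suitable base scores it admits arbitrarily large weights and indegrees. The criterion is maximal: any violation of the inequality, at a single argument, can make both semantics diverge in a suitable framework. We also determine exactly for which bounds on the total incoming weight, and for which intervals of base scores, all frameworks converge.

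## 1 Introduction

In this paper, we study when the MLP-based semantics assigns strength values to a cyclic quantitative bipolar argumentation framework (QBAF). Potyka (2021) obtained this semantics by reading the neurons of a multilayer perceptron (MLP) as arguments. He proved that it converges in acyclic QBAFs, and in QBAFs with $W\cdot P<4$, where $W$ bounds the absolute edge weights and $P$ the number of parents. The proof bounds the largest slope of the update function, as do later contraction results for related semantics (Alfano et al. 2026). We show that it suffices to bound the slope at one particular point per argument.

Sections 2 and 3 recall QBAFs and the discrete and continuous MLP-based semantics. In Section 4, we call an argument *safe* if its base score and incoming weights satisfy a closed-form inequality. We prove that both semantics converge to the same limit when all arguments are safe, however they are connected. The error after $k$ iterations is then at most $\sqrt{15/k}$, and it decays exponentially away from the boundary of the criterion. Convergence follows from a more general spectral condition that also covers acyclic graphs. We then show that no unsafe combination of base score, attack weight and support weight can be added to the criterion. Finally, we give necessary and sufficient conditions for convergence on the classes of QBAFs defined by a bound on the total incoming weight and an interval of base scores. Section 5 compares the results with earlier work and credits the techniques that we use.

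## 2 QBAF Basics

We use edge-weighted QBAFs as in Mossakowski and Neuhaus (2018) and Potyka (2021).

**Definition 1 (QBAF).** A QBAF $Q=(\mathcal A,E,\beta,w)$ is a finite directed graph $(\mathcal A,E)$ with *base scores* $\beta:\mathcal A\to[0,1]$ and *weights* $w:E\to\mathbb R$. Its $n$ nodes are called *arguments*. Edges of negative weight are *attacks* and edges of positive weight are *supports*.

Self-loops are allowed, and we identify missing edges with edges of weight $0$. An *interpretation* gives every argument either a strength in $[0,1]$ or the value $\bot$. It is *fully defined* if $\bot$ does not occur.

## 3 Basics of the MLP-based Semantics

Let $\varphi(z)=1/(1+e^{-z})$ be the logistic function and $\operatorname{logit}$ its inverse. Note that $\varphi'=\varphi(1-\varphi)\le 1/4$. The *bias* of an argument $a$ is $b_a=\operatorname{logit}\beta(a)$. The update function $u:[0,1]^n\to[0,1]^n$ is given by
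$$u_a(s)=\varphi\Big(b_a+\sum_c w(c,a)\,s_c\Big).$$
If $\beta(a)\in\{0,1\}$, the bias is infinite and $u_a$ is the constant $\beta(a)$.

**Definition 2 (MLP-based semantics).** The *discrete process* and the *continuous process* are
$$s^{(0)}=\beta,\quad s^{(k+1)}=u(s^{(k)}),\qquad\text{and}\qquad f(0)=\beta,\quad f'=u(f)-f .$$
We let $\sigma_{\rm MLP}(a)=\lim_{k\to\infty} s^{(k)}_a$ and $\sigma_{\rm cMLP}(a)=\lim_{t\to\infty} f_a(t)$. A limit that does not exist is replaced by $\bot$.

The differential equation has a unique solution, and if either process converges, its limit is a fixed point of $u$ (Potyka 2021, Proposition 1 and Theorem 2).

The result that we improve is Theorem 1 of that paper. It states that $\sigma_{\rm MLP}$ is fully defined if $Q$ is acyclic or $W\cdot P<4$. In the second case, it bounds the error after $k$ iterations by $(WP/4)^k$.

## 4 Convergence in Cyclic QBAFs

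Our criterion looks at three numbers per argument. Let $A_a$ and $S_a$ be the sums of the absolute weights of the attacks and of the supports that enter $a$. We call $(\beta(a),A_a,S_a)$ the *profile* of $a$.

**Definition 3 (Safe argument).** The *load* and the *offset* of $a$ are
$$L_a=A_a+S_a,\qquad H_a=b_a+\tfrac12(S_a-A_a).$$
The argument and its profile are *safe* if $|H_a|\ge h(L_a)$. Here $h(L)=0$ for $L\le4$, and
$$h(L)=\ln\frac{1+r}{1-r}+\frac{Lr}{2}\quad\text{with } r=\sqrt{1-4/L}\quad\text{for }L>4 .$$

The offset is the input of $\varphi$ when all parents have strength $1/2$. Hence a heavily loaded argument is safe if it leans clearly enough towards acceptance or rejection.

To see where $h$ comes from, give all attackers of $a$ strength $y$ and all supporters strength $1-y$. The new strength of $a$ is then
$$T_a(y)=\varphi\big(H_a+L_a(\tfrac12-y)\big).$$
We define the *gain* of $a$ by
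$$\kappa_a=\max_{0\le y\le1}\;L_a\sqrt{y(1-y)\,T_a(y)\,(1-T_a(y))}.$$
Arguments with base score $0$ or $1$ are safe and have gain $0$.

**Proposition 1.** *Let $0<\beta(a)<1$, and let $\hat x$ be the unique fixed point of $T_a$. Then $\kappa_a\le L_a/4$, and*
$$a\text{ is safe}\iff L_a\hat x(1-\hat x)\le1\iff\kappa_a\le1 .$$
*If $L_a<4$ or $|H_a|>h(L_a)$, then $\kappa_a<1$.*

*Proof.* Given in the appendix. ∎

The middle condition says that $|T_a'(\hat x)|\le1$. A contraction argument in the maximum norm needs $|T_a'(y)|<1$ for all $y\in[0,1]$.

### 4.1 Convergence Guarantees

The *gain matrix* $K$ has entries $K_{ac}=\kappa_a^2\,|w(c,a)|/L_a$, with a zero row if $L_a=0$. We write $\rho(K)$ for its spectral radius.

**Theorem 1.** *Let $Q$ be a QBAF and let $\kappa=\max_a\kappa_a$.*

1. *If $\rho(K)\le1$, then $u$ has exactly one fixed point $s^*$, and both processes converge to $s^*$ from every initial vector in $[0,1]^n$. In particular, $\sigma_{\rm MLP}$ and $\sigma_{\rm cMLP}$ are fully defined and equal.*
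2. *If all arguments are safe, then $\kappa\le 1$ and $\rho(K)\le1$. For all $a\in\mathcal A$, $k\ge1$ and $t>0$, the processes of Definition 2 then satisfy*
$$|s^{(k)}_a-s^*_a|\le\min\Big\{\frac\pi2\kappa^k,\ \sqrt{\frac{15}k}\Big\},\qquad |f_a(t)-s^*_a|\le\min\Big\{\frac\pi2e^{-(1-\kappa)t/2},\ \sqrt{\frac{30}t}\Big\}.$$

*Proof.* Given in the appendix. ∎

Item 1 contains both known convergence cases. If $Q$ is acyclic, then $K$ is nilpotent. If $W\cdot P\le4$, then all arguments are safe and $\kappa\le WP/4$, so item 2 recovers the known error bound up to the factor $\pi/2$. The known bound on the number of iterations tends to infinity as $WP$ approaches $4$. By item 2, $\lceil15/\epsilon^2\rceil$ iterations give accuracy $\epsilon$ whenever all arguments are safe.

The exponent $1/2$ cannot be improved. Consider a single argument with bias $-2$ that supports itself with weight $4$. The quantity $v=2s-1$ evolves by $v\mapsto\tanh v$, or by $v'=\tanh v-v$. Since $\tanh v=v-v^3/3+O(v^5)$, the error has order $k^{-1/2}$ or $t^{-1/2}$.

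For an illustration of the criterion, let all weights be $\pm1$. The condition $W\cdot P<4$ allows three parents. The following arguments are all safe, and Theorem 1 allows them to be combined freely:

- every argument with at most four parents;
- an argument with base score $1/2$ whose parents are five attackers, or five supporters;
- an argument with base score at least $0.75$ whose parents are one attacker and five supporters;
- an argument with base score at most $0.28$ whose parents are ten attackers.

Following an idea of Alfano et al. (2026), we can also test the strongly connected components separately, in topological order. For a component $C$, let $Q_C$ be the QBAF induced on $C$, with each bias $b_a$ replaced by $b_a+\sum_{c\notin C}w(c,a)s_c^*$. The values $s_c^*$ are taken from the fixed points of the earlier components.

**Proposition 2.** *If each successive $Q_C$ has a gain matrix of spectral radius at most $1$, then the conclusion of item 1 of Theorem 1 holds for $Q$.*

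*Proof.* Given in the appendix. ∎

### 4.2 Maximality of the Criterion

The next result shows that one unsafe argument can destroy convergence, however slightly it violates the inequality.

**Theorem 2.** *For every unsafe profile, there is a QBAF in which one argument has this profile, all other arguments are safe, and neither $\sigma_{\rm MLP}$ nor $\sigma_{\rm cMLP}$ is fully defined. Every argument in this QBAF has at most two parents.*

*Proof.* Given in the appendix. ∎

Call a set of profiles *sound* if every QBAF with profiles from this set has a fully defined interpretation. By Theorems 1 and 2, the safe profiles form an inclusion-maximal sound set for each of the two semantics. In particular, passing to continuous time does not allow us to add any profile.

Safety is not necessary for an individual QBAF. For example, the discrete process is nondecreasing, and hence convergent, in every QBAF without attacks.

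### 4.3 Exact Thresholds for Bounded Loads

We now fix a bound $L$ on the loads, such as $L=W\cdot P$, and ask which base scores guarantee convergence. For $L\le4$, all of them do. For $L>4$, let $y_L=\frac12\big(1-\sqrt{1-4/L}\big)$ and
$$b_{\rm low}=\operatorname{logit}y_L-\frac1{1-y_L},\qquad b_{\rm att}=\operatorname{logit}y_L+\frac1{1-y_L},\qquad b_{\rm high}=\frac1{y_L}-\operatorname{logit}y_L .$$
Let $\beta_{\rm low}<\beta_{\rm att}<\beta_{\rm high}$ be the images of these numbers under $\varphi$.

**Theorem 3.** *Let $\sigma$ be either $\sigma_{\rm MLP}$ or $\sigma_{\rm cMLP}$.*

1. *Let $L>4$ and let $I\subseteq[0,1]$ be an interval, possibly a single point. Then $\sigma$ is fully defined on all QBAFs with loads at most $L$ and base scores in $I$ if and only if $I\subseteq[0,\beta_{\rm low}]$ or $I\subseteq[\beta_{\rm high},1]$.*
2. *Let $L>4$ and let $I\subseteq[0,1]$ be any set. Then $\sigma$ is fully defined on all QBAFs without supports that have loads at most $L$ and base scores in $I$ if and only if $I\cap(\beta_{\rm att},\beta_{\rm high})=\emptyset$.*
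3. *Let $W>0$ and let $P\ge1$ be an integer. Then $\sigma$ is fully defined on all QBAFs with weights in $[-W,W]$ and at most $P$ parents per argument if and only if $W\cdot P\le4$.*

*Proof.* Given in the appendix. ∎

The table shows some rounded values.

| $L$ | $h(L)$ | $y_L$ | $\beta_{\rm low}$ | $\beta_{\rm att}$ | $\beta_{\rm high}$ |
|---|---|---|---|---|---|
| 5 | 2.080 | 0.276 | 0.088 | 0.603 | 0.990 |
| 6 | 3.049 | 0.211 | 0.070 | 0.488 | 0.998 |
| 10 | 5.936 | 0.113 | 0.040 | 0.282 | 0.99998 |

For comparison, consider QBAFs without supports and with small base scores. Bounding the largest attainable slope proves convergence only for base scores up to $y_L$, while the exact threshold is $\beta_{\rm att}$. For $L=5$, this raises the bound from $0.276$ to $0.603$. As $L\to\infty$, we have $y_L\sim1/L$ and $\beta_{\rm att}\sim e/L$.

Potyka (2021) observed divergence of the discrete process numerically at $W\cdot P=4.02$. Item 3 settles the boundary for every pair $(W,P)$ and for both semantics.

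## 5 Conclusions and Related Work

We replaced the condition $W\cdot P<4$ by a maximal argument-wise criterion and derived exact thresholds for classes with bounded loads. It would be interesting to find exact thresholds for classes with arbitrary separate bounds on attack weight and support weight.

General contraction conditions for modular semantics are due to Mossakowski and Neuhaus (2018) and Potyka (2019). The closest later work that we know is Alfano et al. (2026). For their own semantics, they refine the contraction test by using components and maximal one-sided slopes. The analogous test for the MLP-based semantics is subsumed by Propositions 1 and 2. They also give conditions for balanced and anti-balanced QBAFs, which depend on the sign pattern and on iterates of the update function. These complement our criterion, which assumes nothing about the graph. Wang and Shen (2026) obtain convergence on all graphs for a different semantics.

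For recurrent networks and logit maps, there are strong contraction conditions on the weight matrix (Davydov, Proskurnikov, and Bullo 2021; Gokhale et al. 2026; Wang 2026). Some of them exploit cancellation between signs, which our criterion does not. However, they are uniform in the biases, so they cannot apply to a matrix that causes divergence for some base scores. Theorem 1 gives an explicit set of admissible base scores for every matrix. The curve $|H|=h(L)$ is known as the bifurcation curve of a single self-connected neuron (Beer 1995). Our results show that it also governs arbitrary networks of unequal neurons.

Several of our techniques come from other fields. Proving contraction after a change of coordinates is the potential method for spin systems (Li, Lu, and Yin 2013; Sinclair, Srivastava, and Thurley 2014), and averaging squared errors follows Sinclair, Srivastava, and Yin (2013). The point here is that one coordinate change, given by the classical Fisher–Rao distance, is sharp for all profiles at once. Enclosing trajectories in boxes is standard for mixed monotone systems (Smith 2008).

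Oscillation in rings with negative feedback is also classical. Lemma 3 below adapts the secant condition (Thron 1991) and the sign-change counting of Mallet-Paret and Smith (1990). One of our examples unrolls the two-group pattern of Mossakowski and Neuhaus (2018). What the examples add is divergence immediately beyond the thresholds, for the trajectory that starts at the base scores.

## Appendix

### Proof of Proposition 1

We drop the index $a$. The equation $T(\hat x)=\hat x$ is equivalent to
$$H=\operatorname{logit}\hat x+L(\hat x-\tfrac12).\tag{1}$$
The right-hand side is an increasing bijection from $(0,1)$ to $\mathbb R$, so $\hat x$ is unique. Both $y(1-y)$ and $T(y)(1-T(y))$ are at most $1/4$, and they can equal $1/4$ simultaneously only if $H=0$. This proves $\kappa\le L/4$ and all claims for $L\le4$.

Let $L>4$. The right-hand side of (1) equals $\pm h(L)$ at $(1\pm r)/2$, and these two points are the roots of $Lx(1-x)=1$. Hence $|H|<h(L)$ if and only if $L\hat x(1-\hat x)>1$. In that case, choosing $y=\hat x$ gives $\kappa>1$.

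Since $(\ln\varphi')'=1-2\varphi$ is decreasing, the function
$$\Lambda(y,H)=\ln\big(y(1-y)\big)+\ln\varphi'\big(H+L(\tfrac12-y)\big)$$
is jointly concave. We have $\ln\kappa=\ln L+\frac12\max_y\Lambda(y,H)$. If $|H|=h(L)$, then
$$\partial_y\Lambda(\hat x,H)=(1-2\hat x)\Big(\frac1{\hat x(1-\hat x)}-L\Big)=0 .$$
So the maximum is attained at $\hat x$, and $\kappa=1$. As a partial maximum of a concave function, $\ln\kappa$ is concave in $H$. It is positive at $0$ and zero at $\pm h(L)$, so it is negative for $|H|>h(L)$. ∎

### Proofs of Theorem 1 and Proposition 2

For $x,x'\in[0,1]$, let
$$V(x)=\sqrt{x(1-x)},\qquad\psi(x)=\arccos(1-2x),\qquad d(x,x')=|\psi(x)-\psi(x')|\le\pi .$$
Then $V=\frac12\sin\psi$, and $\psi'=1/V$ on $(0,1)$. The map $x\mapsto1-x$ preserves $d$. Moreover, $|x-x'|$ is half the integral of the sine between $\psi(x)$ and $\psi(x')$. On $[0,\pi]$, the sine is concave and lies between $0$ and $1$. Therefore
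$$\tfrac12V(x)\,d(x,x')\le|x-x'|\le\tfrac12d(x,x').\tag{2}$$
Let $G(D)=D-D^3/120$. This function is increasing on $[0,\pi]$.

**Lemma 1.** *Let $L_a>0$ and $0<\beta(a)<1$, and put $p_c=|w(c,a)|/L_a$. For all $x,x'\in[0,1]^n$,*
$$d\big(u_a(x),u_a(x')\big)\le\kappa_aG(D),\qquad\text{where } D=\Big(\sum_cp_c\,d(x_c,x_c')^2\Big)^{1/2}.$$

*Proof.* We drop the index $a$ from $L$, $H$ and $\kappa$. All sums run over the parents of $a$, so $\sum_cp_c=1$. Put $y_c=x_c$ for attackers and $y_c=1-x_c$ for supporters, and define $y'$ from $x'$ in the same way. With $\bar y=\sum_cp_cy_c$ and $z(y)=H+L(\frac12-y)$, we have $u_a(x)=\varphi(z(\bar y))$.

Let $\eta\in(0,1)$ attain the maximum that defines $\kappa$, and let $\mu=(1-2\eta)/V(\eta)^2$. By stationarity, the concave function $y\mapsto\ln\varphi'(z(y))$ has derivative $-\mu$ at $\eta$. Hence
$$\varphi'(z(\bar y))\le\varphi'(z(\eta))\,e^{-\mu(\bar y-\eta)}.$$
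Let $q=\sum_cp_c\,d(y_c,\eta)^2$. We expand $y(1-y)$ around $\eta$ and then use (2) and $1+v\le e^v$:
$$\sum_cp_cV(y_c)^2=V(\eta)^2\Big(1+\mu(\bar y-\eta)-\sum_cp_c\frac{(y_c-\eta)^2}{V(\eta)^2}\Big)\le V(\eta)^2e^{\mu(\bar y-\eta)-q/4}.$$
When the two estimates are multiplied, the terms with $\mu$ cancel. So for all values $y_c\in[0,1]$,
$$L^2\varphi'(z(\bar y))\sum_cp_cV(y_c)^2\le\kappa^2e^{-q/4}.\tag{3}$$

Now move from $y$ to $y'$ along the path with $\psi(y_c(\tau))=\psi(y_c)+\tau\Delta_c$ for $\tau\in[0,1]$. Here $|\Delta_c|=d(x_c,x'_c)$, and $dy_c/d\tau=V(y_c(\tau))\Delta_c$. Since $(\psi\circ\varphi)'=\sqrt{\varphi'}$, the Cauchy–Schwarz inequality and (3) give
$$\Big|\frac{d}{d\tau}\psi\big(\varphi(z(\bar y))\big)\Big|=L\sqrt{\varphi'(z(\bar y))}\;\Big|\sum_cp_cV(y_c)\Delta_c\Big|\le\kappa D\,e^{-q(\tau)/8}.$$
We may assume $D>0$. Then $q(\tau)$ is a nonnegative quadratic polynomial with leading coefficient $D^2$, so $q(\tau)\ge D^2(\tau-\tau_0)^2$ for some $\tau_0\in\mathbb R$. Among all intervals of length $D$, the one centered at $0$ maximizes the integral of $e^{-v^2/8}$. Integration over $\tau$ therefore yields
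$$d\big(u_a(x),u_a(x')\big)\le\kappa\int_{-D/2}^{D/2}e^{-v^2/8}\,dv\le\kappa\int_{-D/2}^{D/2}\Big(1-\frac{v^2}{10}\Big)dv=\kappa G(D).$$
The second inequality uses $v^2/8\le\pi^2/32<0.4$ and $e^{-\xi}\le1-\xi+\xi^2/2\le1-0.8\,\xi$ for $0\le\xi\le0.4$. ∎

A *box* is a product of $n$ nonempty closed subintervals of $[0,1]$. For a box $B$, let $U(B)=\prod_au_a(B)$, which is again a box. We call $B$ *stationary* if $U(B)=B$.

**Lemma 2.** *Let $B_0$ be a box with $U(B_0)\subseteq B_0$, and suppose that every stationary box in $B_0$ is a single point. Then $u$ has exactly one fixed point in $B_0$, and both processes converge to it from every initial vector in $B_0$.*

*Proof.* The boxes $B_k=U^k(B_0)$ decrease to a box $B_\infty$. By compactness and continuity, $u_a(B_\infty)=\bigcap_ku_a(B_k)$. So $B_\infty$ is stationary and consists of one fixed point $s^*$. Every fixed point in $B_0$ lies in all $B_k$ and thus equals $s^*$. The discrete process converges because $s^{(k)}\in B_k$.

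The continuous process stays in $B_0$, because its Euler approximations with step size at most $1$ form convex combinations of points of $B_0$. Suppose that $\operatorname{dist}(f(t),B_k)\to0$. Then $\operatorname{dist}(u(f(t)),B_{k+1})\to0$ by uniform continuity. Since $B_{k+1}$ is convex and
$$f(t)=e^{-t}f(0)+\int_0^te^{\tau-t}u(f(\tau))\,d\tau ,$$
we get $\operatorname{dist}(f(t),B_{k+1})\to0$. By induction this holds for all $k$, so $f(t)\to s^*$. ∎

**Proof of Theorem 1.** For item 1, we apply Lemma 2 with $B_0=[0,1]^n$. Let $B$ be a stationary box, and let $v_a$ be the squared $d$-length of its side $a$. If $v_a>0$, then $u_a$ is not constant, so Lemma 1 applies. The endpoints of side $a$ are $u_a(x)$ and $u_a(x')$ for some $x,x'\in B$. The corresponding $D$ is positive, and so
$$v_a\le\kappa_a^2G(D)^2<\kappa_a^2D^2\le(Kv)_a .$$
If $v\ne0$, it follows that $Kv\ge\lambda v$ for some $\lambda>1$. Since $K$ is nonnegative, $K^jv\ge\lambda^jv$ for all $j$. This contradicts $\rho(K)\le1$. Hence $B$ is a point.

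For item 2, Proposition 1 gives $\kappa\le1$. The row sums of $K$ are $\kappa_a^2$, so $\rho(K)\le1$.

Let $R_k=\max_ad(s_a^{(k)},s_a^*)$. Lemma 1 gives $R_{k+1}\le\kappa G(R_k)$, so $R_k\le\pi\kappa^k$. As long as $R_{k+1}>0$, we also have
$$R_{k+1}^{-2}\ge R_k^{-2}\big(1-R_k^2/120\big)^{-2}\ge R_k^{-2}+\tfrac1{60}.$$
Thus $R_k\le\sqrt{60/k}$, and (2) gives the discrete bounds.

Let $R(t)=\max_ad(f_a(t),s_a^*)$. Arguments with base score $0$ or $1$ contribute $0$, and all other $f_a$ stay in $(0,1)$. So $R$ is a maximum of finitely many continuously differentiable functions $\pm(\psi(f_a)-\psi(s_a^*))$. Suppose that $R>0$ and that $a$ attains the maximum. By Lemma 1, $d(u_a(f),s^*_a)\le\kappa G(R)<R$. Hence $f_a$ moves towards $s_a^*$, and $d(u_a(f),f_a)\ge R-\kappa G(R)$. By (2),
$$\frac d{dt}\,d(f_a,s_a^*)=-\frac{|u_a(f)-f_a|}{V(f_a)}\le-\frac{R-\kappa G(R)}2 .$$
The right derivative of $R$ is therefore at most $-(1-\kappa)R/2$ and at most $-R^3/240$. If $R$ reaches $0$, it stays there. Integration gives $R(t)\le\pi e^{-(1-\kappa)t/2}$ and $R(t)\le\sqrt{120/t}$, and (2) completes the proof. ∎

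**Proof of Proposition 2.** Let $B$ be a stationary box for $Q$. Assume inductively that its sides in the components before $C$ are the points $s_c^*$. Then its restriction to $C$ is stationary for $Q_C$. By the proof of item 1 above, this restriction is a point, namely the fixed point of $Q_C$. So $B$ is a point, and Lemma 2 applies. ∎

### Proof of Theorem 2

Instability of a fixed point does not by itself exclude convergence from the base scores. The next lemma identifies initial vectors from which convergence is impossible.

For $m\ge3$, let $\mathcal C\subseteq\mathbb R^m$ be the closed set of vectors with at most one sign change. That is, $e\in\mathcal C$ if for some $j\in\{0,\dots,m\}$, one of $e$ and $-e$ has nonnegative entries up to position $j$ and nonpositive entries afterwards. We use the convention $e_0=-e_m$.

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_m$ be positive sequences, or positive continuous functions of $t\ge 0$. Suppose that they converge to positive limits whose geometric mean $g$ satisfies $g\cos(\pi/m)>1$. Let $e(0)\in\mathcal C\setminus\{0\}$ and, for $1\le i\le m$,*
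$$e_i(k+1)=\gamma_i(k)\,e_{i-1}(k),\qquad\text{respectively}\qquad e_i'=-e_i+\gamma_i(t)\,e_{i-1}.$$
*Then $e$ does not converge to $0$.*

*Proof.* In both cases the evolution is linear and invertible, so $e$ never vanishes. In the discrete case, $|e_i(k+m)|=(g^m+o(1))\,|e_i(k)|$ with $g>1$, which proves the claim.

In the continuous case, we first show that $e(t)\in\mathcal C$. Consider the operation $e_i\leftarrow e_i+\tau e_{i-1}$ with $\tau\ge0$. For $i\ge2$, it preserves the sign pattern with index $j$ unless $i=j+1$. In that case, the result has the pattern with index $j$ or $j+1$. The case $i=1$ reduces to $i=2$ by the shift $e\mapsto(-e_m,e_1,\dots,e_{m-1})$, which maps $\mathcal C$ onto itself. So all these operations preserve $\mathcal C$.

Apply them for $i=1,\dots,m$ with $\tau=\delta\gamma_i(t)$, and multiply the result by $1-\delta$. This agrees with an Euler step of size $\delta$ up to $O(\delta^2)$. The resulting approximations lie in $\mathcal C$ and converge to $e(t)$ as $\delta\to0$. Hence $e(t)\in\mathcal C$.

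Positive rescaling of the coordinates preserves $\mathcal C$. After a suitable rescaling, every $\gamma_i$ tends to $g$. Let $\omega=\exp(\pi\mathrm i/m)$ and $\zeta=\sum_{l=1}^m\omega^le_l$. Since $e_0=\omega^me_m$, we have
$$\zeta'=(g\omega-1)\zeta+o(\|e\|_1).$$
For $e\in\mathcal C$ with index $j$,
$$\pm\zeta=\sum_{l\le j}|e_l|\,\omega^l+\sum_{l>j}|e_l|\,\omega^{l-m}.$$
The exponents are $m$ consecutive integers. These powers of $\omega$ lie within the angle $\frac\pi2-\frac\pi{2m}$ of a common direction, so $|\zeta|\ge\sin(\frac\pi{2m})\|e\|_1>0$. It follows that $|\zeta|'=(g\cos(\pi/m)-1+o(1))\,|\zeta|$. Thus $|\zeta|$ eventually increases and cannot tend to $0$. ∎

**Lemma 4.** *Let $Q$ be a cycle $1\to2\to\dots\to m\to1$ with $m\ge3$ and base scores in $(0,1)$. Let $w_i$ be the weight of the edge entering $i$, with $w_1<0$ and $w_2,\dots,w_m>0$. Let $x$ be a fixed point of $u$, and let $g$ be the geometric mean of the numbers $|w_i|\,x_i(1-x_i)$. If $g\cos(\pi/m)>1$, then neither process converges. This remains true for any initial strength of argument $1$.*

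*Proof.* The composition of the updates around the cycle is decreasing, so $x$ is the only fixed point. Let $e$ be the current strength vector minus $x$. It satisfies the equations of Lemma 3, where $\gamma_i$ is $|w_i|$ times the average of $\varphi'$ between the current input of $i$ and its input at $x$. For $i\ge2$, we have $x_i>\beta(i)$, so $e_i(0)<0$. Hence $e(0)\in\mathcal C\setminus\{0\}$, whatever $e_1(0)$ is. If a process converged, we would have $e\to0$ and $\gamma_i\to|w_i|x_i(1-x_i)$, contradicting Lemma 3. ∎

**Proof of Theorem 2.** Let $(\beta_1,A,S)$ be an unsafe profile with bias $b$ and load $L$. Let $\hat x$ be the fixed point from Proposition 1, so that $\Gamma=L\hat x(1-\hat x)>1$. Put $L'=1/(\hat x(1-\hat x))$. Let $m\ge3$ be odd. Put $x_i=\hat x$ for odd $i$ and $x_i=1-\hat x$ for even $i$. The QBAF has arguments $1,\dots,m$ and $m'$:

- For $2\le i\le m$, argument $i$ has bias $\operatorname{logit}x_i-L'x_{i-1}$ and one incoming edge, of weight $L'$, from $i-1$.
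- Argument $m'$ has base score $1-\beta(m)$ and one incoming edge, of weight $-L'$, from $m-1$.
- Argument $1$ has base score $\beta_1$, an edge of weight $-A$ from $m$, and an edge of weight $S$ from $m'$.

For $i\ge2$, the offset of $i$ is $\operatorname{logit}x_i+L'(x_i-\frac12)$, and $L'x_i(1-x_i)=1$. By (1) and Proposition 1, $i$ is safe. Argument $m'$ has the same load as $m$ and the opposite offset, so it is safe as well.

Since $\varphi(-z)=1-\varphi(z)$, the strengths of $m$ and $m'$ sum to $1$ at all times in both processes. The update of argument $1$ is therefore $\varphi(b+S-Ls_m)=T_1(s_m)$. So $1,\dots,m$ evolve like a cycle as in Lemma 4, with $w_1=-L$, bias $b+S$ and initial strength $\beta_1$ at argument $1$. This cycle has the fixed point $x$, and $g=\Gamma^{1/m}$. As $\ln g=(\ln\Gamma)/m$ and $\ln\cos(\pi/m)=-O(m^{-2})$, Lemma 4 applies for large odd $m$. ∎

### Proof of Theorem 3

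Let $L>4$ and $y=y_L$. From $Ly(1-y)=1$, we get
$$b_{\rm low}=\operatorname{logit}y-Ly,\qquad b_{\rm att}=\tfrac L2-h(L),\qquad b_{\rm high}=\tfrac L2+h(L).$$
The function $h$ is nondecreasing. By its defining formula, $b_{\rm att}$ increases with $y$, so it decreases with $L$ and is smaller than $2$. Since $\operatorname{logit}x-4x$ is increasing, we also have $b_{\rm low}<-2$.

**Sufficiency.** If $L_a\le L$ and $b_a\ge b_{\rm high}$, then $H_a\ge h(L)\ge h(L_a)$, so $a$ is safe. If $S_a=0$, $4<L_a\le L$ and $b_a\le b_{\rm att}$, then $b_a\le L_a/2-h(L_a)$, so $a$ is safe again. Arguments with load at most $4$ are always safe. Theorem 1 now gives sufficiency in items 2 and 3, and in item 1 for $I\subseteq[\beta_{\rm high},1]$.

Suppose that all loads are at most $L$ and all biases are at most $b_{\rm low}$. On $B_0=[0,y]^n$, every input of $\varphi$ is at most $b_{\rm low}+Ly=\operatorname{logit}y$. So $B_0$ contains $\beta$ and $U(B_0)$. Assume that a stationary box in $B_0$ has a longest side of ordinary length $\delta>0$. This side is the image under $\varphi$ of an interval in $(-\infty,\operatorname{logit}y]$ of length at most $L\delta$. Below $\operatorname{logit}y$, we have $\varphi'<1/L$, so the side is shorter than $\delta$. This contradiction shows that Lemma 2 applies.

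**Necessity in items 1 and 2.** For every $b\in(b_{\rm low},b_{\rm high})$, we construct a QBAF with loads at most $L$ and all biases equal to $b$, in which neither process converges. It has no supports if $b>b_{\rm att}$. This suffices, because an interval that is contained in neither $[0,\beta_{\rm low}]$ nor $[\beta_{\rm high},1]$ meets $(\beta_{\rm low},\beta_{\rm high})$.

*Case 1: $b_{\rm low}<b<-2$.* The maximum of $\operatorname{logit}x-Lx$ on $(0,\frac12]$ is $b_{\rm low}$. Hence $\varphi(b+Lx)>x$ on $[0,\frac12]$. By compactness, the sequence
$$x_1=\varphi(b-\tfrac12),\qquad x_{i+1}=\min\{\tfrac12,\ \varphi(b+Lx_i)\}$$
equals $\frac12$ from some index on. Take $m$ beyond this index, and form the cycle with weights
$$w_1=-1,\qquad w_{i+1}=\frac{\operatorname{logit}x_{i+1}-b}{x_i}\in(0,L]\quad(1\le i<m).$$
Then $(x_1,\dots,x_m)$ is a fixed point. The numbers $|w_i|x_i(1-x_i)$ equal $-b/2>1$, apart from a number of exceptions that is bounded independently of $m$. So $g\to-b/2$ as $m\to\infty$, and Lemma 4 applies for large $m$.

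*Case 2: $-2\le b<b_{\rm high}$.* If $S-A\le4$, the equation $\operatorname{logit}x-(S-A)x=b$ has a unique solution $\hat x$, which depends continuously on $(b,A,S)$. We choose $A,S\ge0$ such that
$$A+S<L,\qquad S-A\le4,\qquad(A+S)\,\hat x(1-\hat x)>1 .$$
If $b>b_{\rm att}$, then $|b-L/2|<h(L)$. By Proposition 1 and continuity, we can take $S=0$ and $A$ slightly below $L$. Otherwise $|b|\le2$, and we take $S-A=-2b$ and $4<A+S<L$, which gives $\hat x=\frac12$.

Let $\beta_0=\varphi(b)$ and $\bar\beta=\varphi(b-\beta_0)<\beta_0$. Choose $\epsilon>0$ so small that $A+S+\epsilon\le L$ and that the unique fixed point $x_\epsilon$ of
$$M(x)=\varphi\big(b-\epsilon\bar\beta+(S-A)x\big)$$
satisfies $g:=(A+S)\,x_\epsilon(1-x_\epsilon)>1$. Choose an odd $m\ge3$ with $g\cos(\pi/m)>1$.

The QBAF has arguments $p$, $q$ and $i^+,i^-$ for $1\le i\le m$, all with base score $\beta_0$. We write $0^\pm=m^\mp$. The edges are as follows:

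- Argument $p$ has no parents, and $q$ has an edge of weight $-1$ from $p$.
- Each $i^\pm$ has an edge of weight $S$ from $(i-1)^\pm$ and an edge of weight $-A$ from $(i-1)^\mp$.
- Argument $1^+$ also has an edge of weight $-\epsilon$ from $q$. Every other $i^\pm$ also has an edge of weight $-\epsilon\bar\beta/\beta_0$ from $p$.

All loads are at most $L$, and there are no supports if $S=0$.

For $a=i^\pm$, let $z_a=b+\sum_cw(c,a)s_c$, where $s$ is the current strength vector. Along both processes, $u_p=\beta_0$ and $u_q=\bar\beta$. Since $z$ is an affine function of $s$, it satisfies $z(k+1)=Z(z(k))$, respectively $z'=Z(z)-z$, where
$$Z_{i^\pm}(z)=b-\epsilon\bar\beta+S\varphi(z_{(i-1)^\pm})-A\varphi(z_{(i-1)^\mp}).$$
Hence $e_i=z_{i^+}-z_{i^-}$ satisfies the equations of Lemma 3. Here $\gamma_i$ is $A+S$ times the average of $\varphi'$ between $z_{(i-1)^-}$ and $z_{(i-1)^+}$. The initial vector is
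$$e(0)=\big(-\epsilon(\beta_0-\bar\beta),0,\dots,0\big)\in\mathcal C\setminus\{0\}.$$

Suppose that one of the processes converges. Then $z$ tends to a fixed point of $Z$. At this point $e_i=\gamma_ie_{i-1}$ for all $i$, so $e_m=-\gamma_1\cdots\gamma_m\,e_m$, which forces $e=0$. The limits $x_i=\varphi(z_{i^\pm})$ therefore satisfy $x_i=M(x_{i-1})$ with $x_0=x_m$.

If $M$ is nondecreasing, all its periodic points are fixed. If $M$ is decreasing, then so is $M^m$, which consequently has only one fixed point. In both cases, $x_i=x_\epsilon$ for all $i$. Thus $\gamma_i\to g$ and $e\to0$, contradicting Lemma 3.

**Necessity in item 3.** Let $L=W\cdot P>4$, and take a cycle from Case 1. Replace every argument by $P$ copies. Replace every edge of weight $w_i$ by all $P^2$ edges between the corresponding copies, each of weight $w_i/P\in[-W,W]$. Every copy has $P$ parents and follows the trajectory of its original. Hence neither process converges. ∎
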